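\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asm}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exmpl}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\be}{\bar\eta}
\newcommand{\ff}{\mathfrak f}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\tes}{\hat\theta_n}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}

\begin{document}

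\title{Sharp regularity conditions for LAD estimation\\ of locally stable SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to boundary cases, the H\"older regularity of the coefficients under which the least absolute deviation (LAD) drift estimator of a locally $\al$-stable SDE on a fixed time interval is asymptotically mixed normal. For a smooth drift, the critical H\"older exponent of the unknown scale coefficient is $\min\{\al,2-\al\}/4$, whereas the theorem of Kulyk and Masuda requires an exponent above $\al/2$. We also lower the regularity required of the drift, remove the regularity condition on the nuisance L\'evy measure, and relax the sampling condition in the ergodic case. Counterexamples show that none of the fixed-horizon thresholds can be improved. The proof rests on cancellation of the conditional median bias along the observed path.
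\end{abstract}

\section{Introduction}

Consider the one-dimensional stochastic differential equation (SDE)
\begin{equation}\label{sde}
dX_t=a(\theta;X_t)\,dt+\sigma(X_{t-})\,dZ_t,
\end{equation}
driven by a pure-jump locally $\al$-stable L\'evy process $Z$, $\al\in(0,2)$, and observed at the times $t_k=kh$, $0\le k\le n$, where $h=h_n\to0$. The drift parameter is to be estimated without knowledge of $\sigma$ or of the L\'evy measure. Given a regressor $F_h(\theta;x)$ and a weight $V\ge0$, the least absolute deviation (LAD) estimator $\tes$ is a minimizer of
\begin{equation}\label{lad}
\sum_{k=1}^nV(X_{t_{k-1}})\big|X_{t_k}-F_h(\theta;X_{t_{k-1}})\big|.
\end{equation}

Let $\eta$ and $\zeta$ be the H\"older exponents of $a(\theta;\cdot)$ and $\sigma$, and let $\beta$ be the activity index of the non-stable part $\nu$ of the L\'evy measure. Put
\[
\be=\al+\eta-1,\qquad s_*=\min\{\zeta,\be\},\qquad r_n=\sqrt n\,h^{1-1/\al}.
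\]
Kulyk and Masuda \cite[Theorems 3.1 and 3.2]{KM} proved that $r_n(\tes-\theta_0)$ is asymptotically (mixed) normal if $\nu$ satisfies a regularity condition on small balls and
\begin{equation}\label{old}
nh^{2\delta}\to0\quad\text{for some}\quad\delta<\al^{-1}\min\{\al-\beta,\ s_*\}.
\end{equation}
We prove the same limit theorem without the condition on small balls, and with the bound in \eqref{old} raised to
\begin{equation}\label{dstar}
\delta_*=\al^{-1}\min\big\{\al-\beta,\ 1,\ s_*+\chi,\ 2s_*+(\al-1)_+\big\}.
\end{equation}
Here $\chi\in[0,\eta]$ is a H\"older exponent in $x$ of the $\theta$-derivative of the regressor. The choice $\chi=0$ assumes nothing and gives \eqref{old} back. For a drift linear in $\theta$, for instance, one can take $\chi=\eta$.

On a fixed time interval the sampling condition reads $\delta_*>1/2$. With $\chi=\eta$ this means $\beta<\al/2$ together with the following inequalities.
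\begin{center}
\begin{tabular}{lccc}
\toprule
& scale & drift & joint condition\\
\midrule
\cite{KM}, all $\al$ & $\zeta>\al/2$ & $\eta>1-\al/2$ & none\\
this paper, $\al\le1$ & $\zeta>\al/4$ & $\eta>1-3\al/4$ & none\\
this paper, $\al\ge1$ & $\zeta>(2-\al)/4$ & $\eta>(2-\al)/4$ & $\eta+\zeta>\al/2$\\
\bottomrule
\end{tabular}
\end{center}
Two features deserve mention.
\begin{itemize}
\item For a smooth drift, the threshold for $\zeta$ tends to $0$ as $\al\to2$, while the earlier threshold tends to $1$. At $\al=3/2$ it drops from $3/4$ to $1/8$.
\item The new range is exact up to its boundary. Whenever $\delta_*<1/2$, we construct a fixed model in which $r_n(\tes-\theta_0)$ is not even tight.
\end{itemize}

The reason for the gain is as follows. The LAD score is a weighted sum of signs of residuals, and these signs are not conditionally centred. Condition \eqref{old} makes each conditional mean $o(n^{-1/2})$. We allow the means to be much larger. The part caused by roughness of the coefficients oscillates in space on the scale $h^{1/\al}$, and the process averages it out. For $\al>1$ there is a second cancellation, which comes from reversibility of the equation without drift.

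LAD estimation from high-frequency data goes back to Masuda \cite{M10}, who treated ergodic Ornstein--Uhlenbeck processes. The stable quasi-likelihood estimators of \cite{M19,CG} have the same drift rate and are studied under smoothness of the coefficients. The closest work is \cite{KM}, from which we take the estimator, the decomposition of the contrast and the argument for stable convergence. Like \cite{KM}, we use Kulik's approximation of the transition density \cite{Ku}, and we borrow from \cite{Ku} the idea of freezing the coefficients along the drift flow. Averaging of rough integrands by stable noise is known from quadrature estimates \cite{AL,BDG}. Our smoothing estimate uses the short-step approximation of \cite{DF}, and our dyadic summation follows \cite{PU}; it is also related to stochastic sewing \cite{Le}. Cancellation for antisymmetric functionals of reversible processes is classical \cite{DFGW}. We know of no earlier use of these effects to go beyond \eqref{old}.

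Section~\ref{s2} lists the assumptions and Section~\ref{s3} states the results. The averaging estimate is proved in Section~\ref{s4}, the limit theorems in Section~\ref{s5}, and their sharpness in Section~\ref{s6}. Appendices~\ref{sA} and~\ref{sB} contain estimates of transition probabilities and the martingale limit theorem.

\paragraph{Conventions.}
Throughout, $\eps=h^{1/\al}$ and $h$ is small. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $n$, $h$ and the running variables. We put $\Delta_yG(x)=G(x+y)-G(x)$ and $v^{\otimes2}=vv^\top$. The density with characteristic function $e^{-t|\xi|^\al}$ is denoted by $\phi_t$, and $\phi=\phi_1$, so that $\phi(0)=\Gamma(1+1/\al)/\pi$.

\section{Setup and assumptions}\label{s2}

The set $\Theta\subset\R^m$ is bounded, open and convex, and $\theta_0\in\Theta$ is the true value. The estimator $\tes$ is any measurable minimizer of \eqref{lad} over $\overline\Theta$. The weight $V$ is measurable and bounded, and $T_n=nh$ satisfies $\liminf T_n>0$. We use the filtration generated by $X$.

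\begin{asm}[Coefficients and noise]\label{A1}\indent
\begin{enumerate}
\item For some $\eta\in(0,1]$ with $\al+\eta>1$, we have $|a(\theta;x)-a(\theta;y)|\le C|x-y|^\eta$ for $|x-y|\le1$ and $\theta\in\overline\Theta$. The function $a$ is differentiable in $\theta$.
\item The function $\sigma$ lies between two positive constants and is $\zeta$-H\"older, $\zeta\in(0,1]$.
\item The L\'evy exponent of $Z$ is $|\xi|^\al+\int(1-e^{i\xi u})\,\nu(du)$, where the signed measure $\nu$ satisfies $|\nu|(|u|\ge\ell)\le C\ell^{-\beta}$ for $\ell\in(0,1]$, with $0\le\beta<\al\wedge1$.
\end{enumerate}
\end{asm}

Under this assumption \eqref{sde} has a unique weak solution; see Appendix~\ref{sA}. Write $\dot a=\nabla_\theta a(\theta_0;\cdot)$.

\begin{asm}[Dependence of the regressor on the parameter]\label{A2}
There are $\gamma>0$ and a locally bounded measurable $W\ge1$ such that, for $\theta,\theta'\in\overline\Theta$,
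\begin{gather}
|F_h(\theta;x)-x-ha(\theta;x)|\le h^{1+\gamma}W(x),\label{F1}\\
|F_h(\theta;x)-F_h(\theta';x)|\le h|\theta-\theta'|W(x),\label{F2}\\
|F_h(\theta;x)-F_h(\theta_0;x)-h\dot a(x)\cdot(\theta-\theta_0)|\le h|\theta-\theta_0|\big(|\theta-\theta_0|^\gamma+h^\gamma\big)W(x).\label{F3}
\end{gather}
Moreover, for some $\chi\in[0,\eta]$ the functions $g=V\,(F_h(\theta;\cdot)-F_h(\theta';\cdot))/(h|\theta-\theta'|)$ satisfy
\begin{equation}\label{F4}
|g(x)-g(y)|\le C_R\big(|x-y|^\chi+\eps^{\be}\big),\qquad |x|,|y|\le R,
\end{equation}
for every $R$, uniformly in $h$ and $\theta\ne\theta'$.
\end{asm}

For $\chi=0$, condition \eqref{F4} follows from \eqref{F2}. Letting $h\to0$ in \eqref{F1}--\eqref{F3} shows that $a(\cdot;x)$ is $W(x)$-Lipschitz, that $|\dot a|\le W$, and that $\dot a$ is continuous.

We denote by $f_t(\theta;x)$ a solution of $\partial_tf_t=a(\theta;f_t)$, $f_0=x$, chosen measurably in $x$. We also use the flow of the drift averaged on the scale of the noise:
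\[
a_\ell(\theta;x)=\frac1{2\ell}\int_{x-\ell}^{x+\ell}a(\theta;y)\,dy,\qquad
\partial_t\ff_t(\theta;x)=a_\eps(\theta;\ff_t(\theta;x)),\quad \ff_0(\theta;x)=x,\quad t\le h.
\]
The argument $\theta$ is omitted when $\theta=\theta_0$.

\begin{asm}[Sampling and centring]\label{A3}
There is $\delta<\delta_*$, with $\delta_*$ given by \eqref{dstar}, such that
\[
nh^{2\delta}\to0,\qquad |F_h(\theta_0;x)-F^\circ_h(x)|\le\eps h^\delta W(x),
\]
where $F_h^\circ$ is one of the following:
\begin{itemize}
\item[\rm(R1)] $F_h^\circ(x)=x+ha(x)$, provided $\al\ge1$ and $|a|\lesssim W$;
\item[\rm(R2)] $F_h^\circ(x)=\ff_h(x)$;
\item[\rm(R3)] $F_h^\circ(x)=f_h(x)$, provided $(1-\eta)\al\delta<\be$.
\end{itemize}
\end{asm}

\begin{rem}
Assumptions 2.1, 2.3 and 2.4 of \cite{KM} imply ours, with $\chi=0$ and (R3). Their Assumption 2.2, the condition on small balls, is not needed. Convexity of $\Theta$ serves to turn their gradient bound into \eqref{F2}. Since $\al\delta_*\le2\be$, the proviso in (R3) is automatic for $\eta\ge1/2$.
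\end{rem}

\begin{exmpl}[The standard regressor]\label{std}
Suppose that, on each set $\overline\Theta\times[-R,R]$, the function $\nabla_\theta a$ is H\"older in $\theta$ and $\eta$-H\"older in $x$. Suppose also that $V$ is locally $\eta$-H\"older. We call
\[
F_h(\theta;x)=x+ha(\theta;x)\quad(\al\ge1),\qquad F_h(\theta;x)=\ff_h(\theta;x)\quad(\al<1)
\]
the \emph{standard regressor}. It is exactly of the form (R1) or (R2), and it satisfies Assumption~\ref{A2} with $\chi=\eta$ and a suitable $W$. For $\al\ge1$ this is immediate. For $\al<1$ it follows from
\begin{equation}\label{var}
\nabla_\theta\ff_h=\int_0^h(\nabla_\theta a_\eps)(\theta;\ff_t)\exp\Big(\int_t^h\partial_xa_\eps(\theta;\ff_u)\,du\Big)dt,
\end{equation}
because the exponential is $1+O(h\eps^{\eta-1})=1+O(\eps^{\be})$ and $\ff_t$ is uniformly Lipschitz in $x$. For $\al<1$ this regressor uses the value of $\al$, whereas the exact flow in (R3) does not.
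\end{exmpl}

\section{Main results}\label{s3}

Put $x_k=X_{t_{k-1}}$ and $\Pi_nG=n^{-1}\sum_{k=1}^nG(x_k)$. In each of the two regimes below, $\Pi_n$ has a limit $\Pi$, and we set
\[
\Gamma_0=\Pi\big(V^2\dot a^{\otimes2}\big),\qquad \Sigma_0=\Pi\big(V\sigma^{-1}\dot a^{\otimes2}\big).
\]

\begin{asm}[Identifiability]\label{A4}
Almost surely, $\Gamma_0$ is positive definite and
\[
\Pi\big(V^2(a(\theta;\cdot)-a(\theta_0;\cdot))^2\big)>0\quad\text{for all }\theta\in\overline\Theta\setminus\{\theta_0\}.
\]
\end{asm}

These are the identifiability conditions of \cite{KM}, in the form in which the proof there uses them.

\subsection{Finite observation horizon}

Let $T_n\to T\in(0,\infty)$, $V\equiv1$ and $\Pi G=T^{-1}\int_0^TG(X_t)\,dt$.

\begin{thm}\label{t1}
Under Assumptions \ref{A1}--\ref{A3} and \ref{A4},
\[
r_n(\tes-\theta_0)\ \Longrightarrow\ MN\big(0,\ (2\phi(0))^{-2}\,\Sigma_0^{-1}\Gamma_0\Sigma_0^{-1}\big)
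\]
stably with respect to the $\sigma$-field generated by $X$, where $MN$ denotes the mixed normal law.
\end{thm}

\begin{cor}\label{c1}
In the setting of Example~\ref{std}, let Assumptions \ref{A1} and \ref{A4} hold. The conclusion of Theorem~\ref{t1} holds for the standard regressor if $\beta<\al/2$ and
\begin{equation}\label{range}
\zeta>\frac{\min\{\al,2-\al\}}4,\qquad \eta>\max\Big\{1-\frac{3\al}4,\frac{2-\al}4\Big\},\qquad \eta+\zeta>\frac\al2.
\end{equation}
\end{cor}

Indeed, for $\chi=\eta$ these four inequalities are equivalent to $\delta_*>1/2$. None of them can be relaxed.

\begin{thm}\label{t2}
Let $\al,\beta,\eta,\zeta$ be as in Assumption~\ref{A1}, let $\chi=\eta$, and suppose $\delta_*<1/2$. Take $h=1/n$, $\Theta=(-1,1)$, $\theta_0=0$ and $X_0=0$. There is a model with
\[
a(\theta;x)=a(x)+\theta g(x),\qquad a,g\ \text{bounded and $\eta$-H\"older},
\]
which satisfies Assumptions \ref{A1} and \ref{A4}, and in which, for the standard regressor, the sequence $r_n\tes$ is not tight.
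\end{thm}

\begin{rem}
Theorem~\ref{t2} concerns the LAD estimator; it is not a lower bound for all estimators. The boundary case $\delta_*=1/2$ is left open.
\end{rem}

\subsection{Infinite observation horizon}

Now let $T_n\to\infty$.

\begin{asm}[Ergodicity and weights]\label{A5}
There is a probability measure $\Pi$ such that $\Pi_nG\to\Pi G$ in probability for every bounded measurable $G$. For some $p>1$, $\sup_t\E[(VW^2)^p(X_t)]<\infty$. If $\al\delta\ge s_*$, then $V$ has compact support.
\end{asm}

The law of large numbers holds under the dissipativity condition of \cite[Assumption 3.1]{KM}; see Proposition B.1 there. The support condition restricts only the choice of the weight, and only for designs outside \eqref{old}.

\begin{thm}\label{t3}
Under Assumptions \ref{A1}--\ref{A3}, \ref{A4} and \ref{A5},
\[
r_n(\tes-\theta_0)\ \Longrightarrow\ N\big(0,\ (2\phi(0))^{-2}\,\Sigma_0^{-1}\Gamma_0\Sigma_0^{-1}\big).
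\]
\end{thm}

\begin{rem}
Take $\al=3/2$, $\nu=0$ and $\eta=\chi=1$. For every $\zeta\ge1/4$ we get $\delta_*=2/3$, so all designs $h=n^{-c}$ with $3/4<c<1$ are admissible. Condition \eqref{old} gives this range only for $\zeta=1$, and admits no design if $\zeta\le3/4$. We do not claim necessity of our sampling condition when $T_n\to\infty$.
\end{rem}

\section{Proofs, I: averaging of the median bias}\label{s4}

\subsection{Notation and a pointwise bound}

Let $\la=\sigma^\al$, let $\cA=-(-\partial^2)^{\al/2}$, and let $P_t$ be the semigroup of $X$. Its generator is $a\partial+\la\cA+\cN$, where $\cN G(x)=\int\Delta_{\sigma(x)u}G(x)\,\nu(du)$. By Assumption~\ref{A1},
\begin{equation}\label{nu}
\|\cN G\|_\infty\lesssim\ell^{-\beta}\big(\|G\|_\infty+\ell\|G'\|_\infty\big),\qquad0<\ell\le1,
\end{equation}
and $|\Delta_ya|\lesssim|y|^\eta+|y|$ for all $y$. We use the standard bounds
\begin{equation}\label{stable}
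\phi_t(y)\asymp\frac t{(t^{1/\al}+|y|)^{1+\al}},\qquad|\phi_t'(y)|\lesssim\frac{\phi_t(y)}{t^{1/\al}+|y|},\qquad|\partial_t\phi_t(y)|\lesssim\frac{\phi_t(y)}t.
\end{equation}
The function $S_t=\sgn*\phi_t$ satisfies $S_t'=2\phi_t$ and, by scaling, $\cA S_t(y)=\partial_tS_t(y)=-\frac{2y}{\al t}\phi_t(y)$.

We have $\|a-a_\ell\|_\infty\lesssim\ell^\eta$ and $\|a_\ell'\|_\infty\lesssim\ell^{\eta-1}$ for $\ell\le1$. Since $h\eps^{\eta-1}=\eps^{\be}$, Gronwall's lemma gives
\begin{equation}\label{flow}
|f_t(x)-\ff_t(x)|\lesssim t\eps^\eta\le\eps^{1+\be},\qquad|\partial_x\ff_t(x)-1|\lesssim\eps^{\be},\qquad t\le h.
\end{equation}

Define the \emph{median biases}
\[
b_h(x)=\E_x\sgn(X_h-\ff_h(x)),\quad b^\circ_h(x)=\E_x\sgn(X_h-F_h^\circ(x)),\quad b_h^F(x)=\E_x\sgn(X_h-F_h(\theta_0;x)).
\]
From now on $s$ denotes a number with $0<s<\min\{s_*,\al-\beta\}$.

\begin{lem}\label{point}
We have $|b_h^\circ|\lesssim\eps^sW$ and $|b_h^F-b_h^\circ|\lesssim h^\delta W$.
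\end{lem}

\begin{proof}
Apply \eqref{ito} with $\varphi=\sgn$ along $f_t=f_t(x)$. With $\Lambda(t)=\int_t^h\la(f_u)\,du$ we get
\begin{equation}\label{first}
\begin{split}
\E_x\sgn(X_h-f_h)&=\int_0^h\E_x\Phi_t(X_t-f_t)\,dt+O(\eps^{\al-\beta}),\\
\Phi_t(y)&=2\phi_{\Lambda(t)}(y)\Big(\Delta_ya(f_t)-\frac{y}{\al\Lambda(t)}\Delta_y\la(f_t)\Big).
\end{split}
\end{equation}
By \eqref{stable}, each of the two terms of $\Phi_t$ is $O((h-t)^{s/\al-1})$, so the expectation is $O(\eps^s)$. Next, $|F_h^\circ-f_h|\lesssim\eps^{1+\be}W$. For (R2) this is \eqref{flow}. For (R1) use $|f_t-x|\lesssim t(1+|a(x)|)$ and $h\le\eps$. Both claims now follow from Lemma~\ref{local}(i).
\end{proof}

If $\al\delta<s_*$, we may take $s>\al\delta$, and then
\begin{equation}\label{easy}
|b_h^F|\lesssim h^\delta W.
\end{equation}
Nothing more is needed in that case. \emph{For the rest of this section assume $\al\delta\ge s_*$.} Since $\delta<\delta_*$, we can take $s$ close to $s_*$ and $\rho>0$ slightly above $\al\delta-s$, so that
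\begin{equation}\label{exp}
\al\delta<s+\rho<\min\{1,\al-\beta\},\qquad\rho<\chi,\qquad\rho<s+(\al-1)_+.
\end{equation}
In case (R3) we also arrange $(1-\eta)(s+\rho)<\be$. Put $\rho_0=\rho\wedge s$ and $\eta_1=(\eta+\rho_0)\wedge1$. Then $\rho_0<\eta\wedge\zeta$. Also $\rho<\be$, because $\rho<\eta\le\be$ if $\al\ge1$ and $\rho<s$ if $\al\le1$. Hence $s+\rho<\be+\rho_0$, and
\begin{equation}\label{small}
h\eps^{\eta_1-1}+\eps^{s+\be}+\big(\eps^{2\be}+\eps^{\al-\beta}\big)\log(1/\eps)\lesssim\eps^{s+\rho}.
\end{equation}

The aim of this section is the following estimate.

\begin{prp}\label{avg}
Fix $R$ and $p\ge2$. Uniformly over measurable functions $g$ supported in $[-R,R]$ with $|g|\le1$ and $|g(x)-g(y)|\le|x-y|^\chi+\eps^{\be}$,
\[
\Big\|\frac1{\sqrt n}\sum_{k=1}^n(gb_h^\circ)(x_k)\Big\|_{L^p}\lesssim\big(\eps^s+\sqrt n\,\eps^{s+\rho}\big)\log(1/\eps)\longrightarrow0.
\]
\end{prp}

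\subsection{The bias in a negative H\"older norm}

For $0<q<1$ put
\[
\|B\|_{-q}=\sup_{|I|\le1}|I|^{q-1}\Big|\int_IB\Big|,
\]
the supremum being over intervals. This is the $(1-q)$-H\"older seminorm of a primitive of $B$, taken over distances at most $1$. We need four properties.
\begin{itemize}
\item[(N1)] $\|B\|_{-q}\le\|B\|_{-q'}\le\|B\|_\infty$ for $q'\le q$.
\item[(N2)] $|\int_IGB|\lesssim\|G\|_{C^c(I)}\|B\mathbf 1_I\|_{-q}|I|^{1-q}$ for $c>q$. This is Young's inequality \cite{Y}.
\item[(N3)] If $G$ is $c$-H\"older and $|y|\le1$, then $\|\Delta_yG\|_{-q}\lesssim|y|^{(c+q)\wedge1}$. Indeed, $|\int_I\Delta_yG|\lesssim\min\{|I||y|^c,|y||I|^c\}$.
\item[(N4)] $\|B\circ\ff_t\|_{-q}\lesssim\|B\|_{-q}+\eps^{\be}\|B\|_\infty$, by \eqref{flow} and a change of variables.
\end{itemize}
In this subsection $x$ ranges over a fixed compact interval. Norms are taken over that interval, or a slightly larger one, and constants may depend on it.

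\begin{prp}\label{neg}
We have $\|b_h^\circ/\la\|_{-\rho}\lesssim\eps^{s+\rho}$.
\end{prp}

The factor $1/\la$ matters when $\al>1$, since $\rho$ may then exceed $\zeta$.

\begin{proof}
By (N1) and (N2), any term of $b_h^\circ$ with $\|\cdot\|_{-\rho_0}\lesssim\eps^{s+\rho}$ obeys the required bound. We call such terms \emph{admissible}. Write $\tau=h-t$ and
\[
\Lambda_1=\int_0^t\la(\ff_u(x))\,du,\qquad\Lambda_2=\int_t^h\la(\ff_u(x))\,du,\qquad k_t(x,y)=2\phi_{\Lambda_1}(y)\phi_{\Lambda_2}(y).
\]
Put $c_h(x)=\eps\,\phi_{\Lambda_1+\Lambda_2}(0)$, which does not depend on $t$. The kernel $k_t$ is even in $y$, and \eqref{stable} and \eqref{flow} give
\begin{equation}\label{kern}
\int k_t(x,y)\,dy=\frac{2c_h(x)}\eps,\qquad\|k_t(\cdot,y)\|_{C^\zeta}\lesssim\phi_t(y)\phi_\tau(y),\qquad\|c_h\|_{C^\zeta}\lesssim1.
\end{equation}
By Lemma~\ref{local}(ii) and \eqref{small}, for $|e|\lesssim\eps^{\be}$,
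\begin{equation}\label{shift}
\E_x\sgn(X_h-\ff_h(x)-\eps e)=b_h(x)-2c_h(x)e+O(\eps^{s+\rho}).
\end{equation}

\emph{Step 1: reduction to $b_h$.}
In view of \eqref{shift}, \eqref{kern} and (N2), we may replace $b_h^\circ$ by $b_h$ once we show that $e_h=(F_h^\circ-\ff_h)/\eps$ is admissible. The functions $a-a_\ell$, $\ell a_\ell'$ and $\ell\partial_\ell a_\ell$ are bounded linear combinations of averages of $\Delta_ya$ over $|y|\le\ell$. Hence each is $O(\ell^\eta)$ in the supremum norm and, by (N3), $O(\ell^{\eta_1})$ in $\|\cdot\|_{-\rho_0}$.

In case (R1),
\[
\eps e_h=h(a-a_\eps)-\int_0^h(h-t)\,(a_\eps a_\eps')\circ\ff_t\,dt.
\]
By (N2), (N4) and $h\le\eps$, we obtain $\|e_h\|_{-\rho_0}\lesssim h\eps^{\eta_1-1}+\eps^{2\be}$, which suffices.

In case (R3) with $\eta=1$ we have $|e_h|\lesssim\eps^\al$. For $\eta<1$ let $\ff^\ell$ be the flow of $a_\ell$, and let $\ell_0=h^{1/(1-\eta)}=\eps^{1+\be/(1-\eta)}$. For $\ell\in[\ell_0,\eps]$ we have $h\ell^{\eta-1}\le1$. Therefore $|f_h-\ff_h^{\ell_0}|\lesssim h\ell_0^\eta=\ell_0$, and the variation formula gives
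\[
\partial_\ell\ff_h^\ell=\int_0^h(\partial_\ell a_\ell)(\ff_t^\ell)\,\partial_x\ff_t^\ell\,dt+O(h^2\ell^{2\eta-2}).
\]
By a change of variables, the integral is $O(h\ell^{\eta_1-1})$ in $\|\cdot\|_{-\rho_0}$. Integrating over $\ell\in[\ell_0,\eps]$ yields
\[
\|e_h\|_{-\rho_0}\lesssim h\eps^{\eta_1-1}+\big(\eps^{2\be}+\eps^{\be/(1-\eta)}\big)\log(1/\eps)\lesssim\eps^{s+\rho}.
\]

\emph{Step 2: the first-order drift term.}
We claim that
\[
A_h(x)=\int_0^h\!\!\int k_t(x,y)\big(a(\ff_t(x)+y)-a_\eps(\ff_t(x))\big)\,dy\,dt
\]
is admissible. By (N3) and (N4), the expression in parentheses has norm $\|\cdot\|_{-\rho_0}$ at most a constant times
\[
(\eps+|y|)^{\eta_1}+\eps^{\be}(\eps+|y|)^\eta+|y|.
\]
Since $t\vee\tau\ge h/2$, we have $\int\phi_t\phi_\tau(\eps+|y|)^c\,dy\lesssim\eps^{c-1}$ for $0\le c\le1$. Thus (N2) and \eqref{kern} give $\|A_h\|_{-\rho_0}\lesssim h\eps^{\eta_1-1}+\eps^{2\be}$, as claimed.

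\emph{Step 3: the case $\al\le1$.}
Here $\rho_0=\rho<s$. In \eqref{first}, replace the law of $X_t-f_t$ by its approximation \eqref{tv}. Then replace the two integrals of $\la$ along $f$ by $\Lambda_1$ and $\Lambda_2$, which changes them by a factor $1+O(\eps^s)$. Each replacement costs $O(\eps^{2s})$. As $yk_t(x,y)$ is odd in $y$, we obtain
\[
\E_x\sgn(X_h-f_h)=\int_0^hK_t(f_t)\,dt-\frac{2c_h(x)}\eps(f_h-x)+O(\eps^{s+\rho}),
\]
where
\[
K_t(z)=\int k_t(x,y)\Big(a(z+y)-\frac y{\al\Lambda_2}\la(z+y)\Big)dy.
\]
Let $\ell_t=(t\wedge\tau)^{1/\al}$. By \eqref{stable}, $|\partial_yk_t|\lesssim k_t/(\ell_t+|y|)$ and $k_t\lesssim\eps^{-1}\phi_{t\wedge\tau}$. Moving the $z$-derivative onto the kernel gives
\[
|K_t'(z)|\lesssim\int k_t(x,y)\Big(\frac{|\Delta_ya(z)|}{\ell_t+|y|}+\frac{|\Delta_y\la(z)|}\tau\Big)dy\lesssim\eps^{-1}\big(\ell_t^{\eta-1}+\tau^{-1}\ell_t^s\big).
\]
The integral of this bound over $[0,h]$ is $O(\eps^{s-1})$. By \eqref{flow}, replacing $K_t(f_t)$ by $K_t(\ff_t)$ therefore costs $O(\eps^{s+\be})$. Now use $f_h-x=f_h-\ff_h+\int_0^ha_\eps(\ff_t)\,dt$, and \eqref{shift} with $\eps e=f_h-\ff_h$. The terms containing $f_h-\ff_h$ cancel, and
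\[
b_h=A_h-H_h+O(\eps^{s+\rho}),\qquad H_h(x)=\int_0^h\!\!\int\frac{y\,k_t(x,y)}{\al\Lambda_2}\,\Delta_y\la(\ff_t(x))\,dy\,dt.
\]
For $0<c\le\al$ we have $|y|^{1+c}\phi_\tau(y)/\tau\lesssim\tau^{c/\al-1}$. Hence (N2)--(N4) give
\[
\|H_h\|_{-\rho}\lesssim\int_0^h\!\!\int\phi_t(y)\phi_\tau(y)\frac{|y|}\tau\big(|y|^{s+\rho}+\eps^{\be}|y|^s\big)\,dy\,dt\lesssim\eps^{s+\rho}.
\]
This proves the proposition for $\al\le1$.

\emph{Step 4: the case $\al>1$, comparison with the driftless equation.}
Let $P^0_\tau$ be the semigroup generated by $\la\cA$, and let $U_\tau(y,z)=P_\tau^0[\sgn(\cdot-z)](y)$; see Appendix~\ref{sA3}. Dynkin's formula for $U_{h-t}(X_t,\ff_t)$, together with \eqref{nu}, gives
\begin{equation}\label{rev}
\begin{split}
b_h(x)=U_h(x,x)&+\int_0^h\E_x\big[(a(X_t)-a_\eps(\ff_t))\,\partial_yU_\tau(X_t,\ff_t)\big]dt\\
&+\int_0^ha_\eps(\ff_t)\,\E_x\big[(\partial_y+\partial_z)U_\tau(X_t,\ff_t)\big]dt+O(\eps^{\al-\beta}).
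\end{split}
\end{equation}
Put $Y_t=X_t-\ff_t$. Since $\al>1$, \eqref{flow} gives $t^{-1/\al}|f_t-\ff_t|\lesssim\eps^{\be}$. By \eqref{tv}, the law of $Y_t$ is thus within $O(\eps^s)$ of $\phi_{\Lambda_1}$ in total variation.

In the first integral of \eqref{rev}, replace $\partial_yU_\tau$ by $2\phi_{\Lambda_2}(Y_t)$. Since $\Lambda_2=\la(\ff_t)\tau(1+O(\tau^s))$, the two differ by $O(\tau^{(s-1)/\al})$, by \eqref{U2}. Also $\E_x(\eps+|Y_t|\wedge1)^\eta\lesssim\eps^\eta+\eps^s$. So the error from $\{|Y_t|\le1\}$ is $O(\eps^{s+\be}+\eps^{\al-1+2s})$. The error from $\{|Y_t|>1\}$ is $O(h)$, by \eqref{U3}. The new integrand is $O(\eps^\eta\tau^{-1/\al})$, so replacing the law of $Y_t$ by $\phi_{\Lambda_1}$ costs $O(\eps^{s+\be})$. By \eqref{exp} and \eqref{small}, the first integral equals $A_h+O(\eps^{s+\rho})$.

For the second integral put $u_{\tau,y}(z)=U_\tau(z+y,z)$. By \eqref{U1} and \eqref{U2}, uniformly in $y$,
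\[
|u_{\tau,y}'|\lesssim\tau^{(s-1)/\al},\qquad|u_{\tau,y}(z)-u_{\tau,y}(z')|\lesssim\tau^{s/\al}+|z-z'|^s.
\]
Using the first bound on intervals shorter than $\tau^{1/\al}$ and the second on longer ones, we get $\|u_{\tau,y}'\|_{-\rho_0}\lesssim\tau^{(s+\rho_0-1)/\al}$. Up to $O(\eps^{\al-1+2s})$, the second integral equals
\[
D_h(x)=\int_0^h\!\!\int a_\eps(\ff_t(x))\,\phi_{\Lambda_1}(y)\,u_{\tau,y}'(\ff_t(x))\,dy\,dt.
\]
As a function of $x$, the product of the first two factors has $C^{\eta\wedge\zeta}$ norm $O(\phi_t(y))$. By (N2) and (N4), $\|D_h\|_{-\rho_0}\lesssim\eps^{\al-1+s+\rho_0}$. Since $\rho\le\rho_0+\al-1$, the term $D_h$ is admissible.

\emph{Step 5: the case $\al>1$, reversibility.}
It remains to estimate $\int_IU_h(x,x)\la(x)^{-1}dx$ for $I=[z,z']$ of length $\ell\le1$. If $\ell\le\eps$, then \eqref{U1} bounds it by a constant times $\ell\eps^s\le\ell^{1-\rho}\eps^{s+\rho}$.

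Let $\ell>\eps$. The kernel $p^0_h(x,y)/\la(x)$ is symmetric and $\sgn(y-x)$ is antisymmetric. Hence transitions within $I$ cancel exactly, and the integral equals
\[
\frac12\int_0^\ell\Big(\frac{1+U_h(z'-w,z')}{\la(z'-w)}-\frac{1-U_h(z+w,z)}{\la(z+w)}\Big)dw.
\]
By \eqref{U1} and \eqref{stable}, each of the two fractions is
\[
\frac{1-S_{\la(z)h}(w)}{\la(z)}+O\big(\ell^s\,h(\eps+w)^{-\al}\big).
\]
The integral is therefore $O(\ell^s\eps)$. Finally, $\ell^s\eps\le\ell^{1-\rho}\eps^{s+\rho}$ because $s+\rho<1$.
\end{proof}

\subsection{Smoothing by the semigroup}

Norms are now taken over the whole line.

\begin{lem}\label{smooth}
For bounded $B$ supported in $[-R,R]$ and $0<t\le1$,
\[
\|P_t(\la B)\|_\infty\le C_R\,t^{-\rho/\al}\|B\|_{-\rho}.
\]
\end{lem}

\begin{proof}
We first show that, for $0<q<s$ and every bounded $B$,
\begin{equation}\label{sm1}
\|P_tB\|_\infty\lesssim t^{-q/\al}\|B\|_{-q}.
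\end{equation}
Let $\|B\|_{-q}=1$, and let $B=\sum_{j\ge0}B_j$ be the Littlewood--Paley decomposition. It converges boundedly almost everywhere, and $P_t$ has a density. Integration by parts gives $\|B_j\|_\infty\lesssim2^{jq}$. Put $N_j=2^{j\al}t$. The blocks with $N_j\le1$ contribute $O(t^{-q/\al})$. For the others, fix $\kappa>0$ with $q<(1-\kappa)s$, and put $\tau=tN_j^{\kappa-1}$. By \eqref{tv} and the frequency localization of $B_j$,
\[
\|P_tB_j\|_\infty\le\|P_\tau B_j\|_\infty\lesssim\big(\tau^{s/\al}+e^{-cN_j^\kappa}\big)2^{jq}\lesssim t^{-q/\al}N_j^{(q-(1-\kappa)s)/\al}.
\]
Summation proves \eqref{sm1}. For $\al\le1$ we have $\rho<s<\zeta$, and the lemma follows from \eqref{sm1} and (N2).

Let $\al>1$ and $\|B\|_{-\rho}=1$. By mollification we may assume $B$ continuous. By the symmetry of $p_t^0(x,y)/\la(x)$,
\[
w_t(x):=P_t^0(\la B)(x)=\la(x)\int p_t^0(y,x)B(y)\,dy=-\la(x)\int\partial_yp_t^0(y,x)\Big(\int_x^yB\Big)dy.
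\]
The inner integral is $O(|y-x|^{1-\rho}\wedge1)$, and it vanishes for $|y-x|\le|x|-R$. By \eqref{cz} and the identity $w_t=P^0_{t/2}w_{t/2}$,
\[
|w_t(x)|+t^{1/\al}|w_t'(x)|\lesssim t^{-\rho/\al}(1+|x|)^{-1}.
\]
By \eqref{exp} we can choose $q$ with $(\rho+1-\al)_+<q<s\wedge\eta$. For an interval $I\ni x$ with $|I|\le1$, the last display implies
\[
\Big|\int_Iw_t'\Big|\lesssim(1+|x|)^{-1}t^{-(1+\rho-q)/\al}|I|^{1-q}.
\]
Since $\|a\|_{C^\eta(I)}\lesssim1+|x|$, (N2) yields $\|aw_t'\|_{-q}\lesssim t^{-(1+\rho-q)/\al}$. We now insert this, \eqref{sm1} and \eqref{nu} in Duhamel's formula:
\[
\|P_t(\la B)-w_t\|_\infty=\Big\|\int_0^tP_{t-u}(aw_u'+\cN w_u)\,du\Big\|_\infty\lesssim\int_0^t\Big((t-u)^{-\frac q\al}u^{-\frac{1+\rho-q}\al}+u^{-\frac{\rho+\beta}\al}\Big)du.
\]
All singularities are integrable, and the result is $O(t^{-\rho/\al})$.
\end{proof}

\subsection{Summation along the sample}

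\begin{proof}[Proof of Proposition~\ref{avg}]
Let $c=\chi\wedge\be>\rho$. The average of $g$ over $[x-\eps,x+\eps]$ is bounded in $C^c$ and differs from $g$ by $O(\eps^c)$. Hence Lemma~\ref{point}, Proposition~\ref{neg} and (N2) show that $\psi=gb_h^\circ$ satisfies
\[
\|\psi\|_\infty\lesssim\eps^s,\qquad\|\psi/\la\|_{-\rho}\lesssim\eps^{s+\rho}.
\]
Let $J$ be the largest integer with $2^Jh\le1$, and note that $2^J\lesssim n$. Put $\psi_j=P_{(2^j-1)h}\psi$. By Lemma~\ref{smooth},
\[
\|\psi_j\|_\infty\lesssim\eps^s2^{-j\rho/\al},\qquad0\le j\le J.
\]
Since $\psi_{j+1}=P_{2^jh}\psi_j$, we have
\[
\sum_{k=1}^n(\psi_j-\psi_{j+1})(x_k)=\sum_{k=1}^n\big(\psi_j(x_{k+2^j})-P_{2^jh}\psi_j(x_k)\big)+O(2^j\|\psi_j\|_\infty).
\]
Split the sum on the right according to $k$ modulo $2^j$. This gives $2^j$ martingales, each with $O(n2^{-j})$ increments. By Burkholder's inequality, the whole expression has $L^p$ norm $O(\sqrt{n2^j}\,\|\psi_j\|_\infty)$. Summing over $j<J$ and bounding the contribution of $\psi_J$ by its supremum, we obtain
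\[
\Big\|\frac1{\sqrt n}\sum_k\psi(x_k)\Big\|_{L^p}\lesssim J\big(\eps^s+h^{-1/2}\eps^{s+\rho}\big)+\sqrt n\,\eps^{s+\rho}.
\]
This is the asserted bound, because $h^{-1}\lesssim n$. It tends to zero because $s+\rho>\al\delta$.
\end{proof}

\section{Proofs, II: the limit theorems}\label{s5}

We prove Theorems \ref{t1} and \ref{t3} together. In both regimes,
\begin{equation}\label{ui}
\Pi_n(VW^2)=O_\P(1),\qquad\lim_{R\to\infty}\limsup_n\P\big(\Pi_n(VW^2\mathbf 1_{|x|>R})>c\big)=0\quad(c>0).
\end{equation}
Under Assumption~\ref{A5}, truncation extends the law of large numbers to all $G$ with $|G|\lesssim VW^2$.

\subsection{The contrast function}

For $u\in\mathbb U_n=r_n(\overline\Theta-\theta_0)$ put
\[
\xi_k=\frac{X_{t_k}-F_h(\theta_0;x_k)}\eps,\qquad m_k(u)=\frac{F_h(\theta_0+u/r_n;x_k)-F_h(\theta_0;x_k)}\eps.
\]
Note that $r_n\to\infty$. By \eqref{F2}, $|m_k(u)-m_k(u')|\le n^{-1/2}W(x_k)|u-u'|$. The point $\hat u_n=r_n(\tes-\theta_0)$ minimizes
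\[
G_n(u)=\sum_kV(x_k)\big(|\xi_k-m_k(u)|-|\xi_k|\big).
\]
We use Knight's identity \cite{Kn}: for $x\ne0$,
\[
|x-v|-|x|=-v\sgn x+q(x,v),\qquad q(x,v)=2\int_0^v(\mathbf 1_{x\le w}-\mathbf 1_{x\le0})\,dw.
\]
The function $q$ is convex in $v$, and $0\le q(x,v)\le2|v|\mathbf 1_{|x|\le|v|}$. Let $\E_{k-1}$ and $\P_{k-1}$ denote conditioning on the past up to $t_{k-1}$. As in \cite{KM}, write $G_n=M_n-\mathcal B_n+Q_n$, where $M_n$ is the martingale part and
\[
\mathcal B_n(u)=\sum_kV(x_k)m_k(u)b_h^F(x_k),\qquad Q_n(u)=\sum_kV(x_k)\E_{k-1}q(\xi_k,m_k(u)).
\]

Lemma~\ref{local}(i) gives
\begin{equation}\label{q1}
\P_{k-1}(|\xi_k|\le|v|)\lesssim|v|+h^\delta.
\end{equation}
Locally uniformly in $x$, we have $F_h(\theta_0;x)-\ff_h(x)=o(\eps)$ and $c_h(x)\to\phi(0)/\sigma(x)$. So Lemma~\ref{local}(ii) gives, uniformly for $|x_k|\le R$ and $|v|\le1/2$,
\begin{equation}\label{q2}
\Big|\E_{k-1}q(\xi_k,v)-\frac{\phi(0)}{\sigma(x_k)}v^2\Big|\lesssim(o(1)+|v|)v^2+h^\delta|v|.
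\end{equation}

\subsection{Consistency at the rate $r_n$}

\begin{prp}\label{rate}
We have $\hat u_n=O_\P(1)$. For each $K$, $\sup_{|u|\le K}|\mathcal B_n(u)|=o_\P(1)$, and the fields $M_n$ are tight in $C(\{|u|\le K\})$.
\end{prp}

\begin{proof}
Fix $\iota>0$. We claim that there are $R$ and $c>0$ such that, for large $n$, with probability at least $1-\iota$,
\begin{equation}\label{ident}
\sum_kV(x_k)\mathbf 1_{|x_k|\le R}\,m_k(u)^2\ge c|u|^2\quad\text{for all }u\in\mathbb U_n.
\end{equation}
Let $\theta=\theta_0+u/r_n$. For $\theta$ in a small fixed ball around $\theta_0$, the claim follows from \eqref{F3} and the positivity of $\Gamma_0$. Outside this ball, \eqref{F1} shows that the left side divided by $r_n^2$ equals
\[
\Pi_n\big(V\mathbf 1_{|x|\le R}(a(\theta;\cdot)-a(\theta_0;\cdot))^2\big)+o(1).
\]
These averages are equi-Lipschitz in $\theta$, so they converge uniformly. (On a finite horizon we work on the event that the path stays in $[-R,R]$.) By Assumption~\ref{A4} and compactness, the infimum of their limit is positive for large $R$. This proves the claim.

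Enlarge $R$ if necessary. Let $\Omega_n$ be the event that \eqref{ident} holds, that $\Pi_n(VW^2)\le L$ and, on a finite horizon, that all $|x_k|\le R$. For large $L$ and $n$ we have $\P(\Omega_n)\ge1-3\iota$.

By \eqref{q2} and convexity in $v$, we have $\E_{k-1}q(\xi_k,v)\ge c(v^2\wedge|v|)-Ch^\delta|v|$ for all $v$ when $|x_k|\le R$. For such $k$ we also have $|m_k(u)|\lesssim|u|/\sqrt n$. Since $\sqrt nh^\delta\to0$, \eqref{ident} implies that, on $\Omega_n$,
\begin{equation}\label{low}
Q_n(u)\gtrsim|u|\,(|u|\wedge\sqrt n),\qquad|u|\ge1.
\end{equation}

Let $p>m\vee2$. Stop the martingale just before $\sum_k(VW^2)(x_k)$ exceeds $Ln$. Burkholder's inequality then gives $\|\mathbf 1_{\Omega_n}(M_n(u)-M_n(u'))\|_{L^p}\lesssim|u-u'|$. Kolmogorov's chaining yields tightness and
\begin{equation}\label{maxM}
\E\Big[\mathbf 1_{\Omega_n}\sup_{|u|\le K}|M_n(u)|\Big]\lesssim K\quad\text{for all }K>0.
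\end{equation}
We claim that also, with $o(1)$ independent of $K$,
\begin{equation}\label{maxB}
\E\Big[\mathbf 1_{\Omega_n}\sup_{|u|\le K}|\mathcal B_n(u)|\Big]\le o(1)K.
\end{equation}
On $\Omega_n$, a part of $b_h^F$ bounded by $Ch^\delta W$ contributes at most $CL\sqrt nh^\delta|u|$ to $\mathcal B_n(u)$. By \eqref{easy}, this settles the case $\al\delta<s_*$. In the other case, it allows us to replace $b_h^F$ by $b_h^\circ$, by Lemma~\ref{point}. On $\Omega_n$ we may also multiply $V$ by a fixed smooth function of compact support without changing the sum. The increment of the resulting field between $u$ and $u'$ is then
\[
|u-u'|\,n^{-1/2}\sum_k(gb_h^\circ)(x_k).
\]
By \eqref{F2} and \eqref{F4}, the function $g$ here is a bounded multiple of one allowed in Proposition~\ref{avg}. That proposition and chaining prove \eqref{maxB}.

Since $G_n(\hat u_n)\le0$, the bounds \eqref{low}--\eqref{maxB} and Markov's inequality give
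\[
\P\big(\Omega_n\cap\{2^j\le|\hat u_n|<2^{j+1}\}\big)\lesssim2^{-j}+n^{-1/2},\qquad j\ge0.
\]
Only $O(\log n)$ of these shells meet $\mathbb U_n$, because $h\gtrsim1/n$. Summing over $j$ proves that $\hat u_n$ is tight.
\end{proof}

\subsection{Completion of the proof}

Fix $K$. By \eqref{F3}, uniformly in $k$ and $|u|\le K$,
\[
m_k(u)=n^{-1/2}\big(\dot a(x_k)\cdot u+o(1)W(x_k)\big).
\]
Apply \eqref{q2} to the terms of $Q_n$ with $|x_k|\le R$, and \eqref{q1} and \eqref{ui} to the others. Letting $R\to\infty$, we get $Q_n(u)=\phi(0)\,u^\top\Sigma_0u+o_\P(1)$ uniformly for $|u|\le K$.

Put
\[
\Xi_n=\frac1{\sqrt n}\sum_kV(x_k)\dot a(x_k)\big(\sgn\xi_k-b_h^F(x_k)\big).
\]
For fixed $u$, the predictable quadratic variation of $M_n(u)+u\cdot\Xi_n$ is at most
\[
o(1)\,\Pi_n(VW^2)+C\sum_kV(x_k)\,m_k(u)^2\,\P_{k-1}(|\xi_k|\le|m_k(u)|).
\]
This is $o_\P(1)$ by \eqref{q1} and \eqref{ui}. Lenglart's inequality gives $M_n(u)+u\cdot\Xi_n=o_\P(1)$, and tightness makes this uniform on compact sets. Together with Proposition~\ref{rate}, we obtain
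\[
\sup_{|u|\le K}\big|G_n(u)+u\cdot\Xi_n-\phi(0)\,u^\top\Sigma_0u\big|=o_\P(1).
\]
The matrix $\Sigma_0$ is positive definite along with $\Gamma_0$, and $\hat u_n$ and $\Xi_n$ are tight. Therefore
\[
\hat u_n=(2\phi(0)\Sigma_0)^{-1}\Xi_n+o_\P(1).
\]
Theorems \ref{t1} and \ref{t3} now follow from Lemma~\ref{clt}. \qed

\section{Proofs, III: sharpness}\label{s6}

We first compute the mean bias for coefficients with a single frequency. We then place a sequence of such coefficients on disjoint intervals.

\subsection{Periodic coefficients}

Fix $\omega>0$ and let $Y$ have the generator
\[
\cA+v\partial+\kappa\cos(\omega y)\,\mathcal D,
\]
where $\mathcal D=\cA$ (\emph{scale type}) or $\mathcal D=\partial$ (\emph{drift type}). Write $\langle\cdot\rangle$ for the mean under an invariant law of $Y$ modulo $2\pi/\omega$, and put
\[
B(y)=\E_y\sgn(Y_1-y-v),\qquad\tilde B(y)=\E_y\sgn(Y_1-y-v-\kappa\cos\omega y).
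\]

\begin{lem}\label{per}
For small $\kappa>0$, the chain $(Y_k)$ modulo $2\pi/\omega$ satisfies Doeblin's condition, uniformly in $\kappa$ and $|v|\le1$. The following hold as $\kappa\to0$, where each $c$ is a non-zero constant.
\begin{itemize}
\item[\rm(i)] For the scale type with $v=0$, $\langle B\sin(\omega\,\cdot)\rangle\sim c\kappa$.
\item[\rm(ii)] For the drift type with $v=0$, $\langle\tilde B\cos(\omega\,\cdot)\rangle\sim c\kappa$.
\item[\rm(iii)] For both types, $\langle B\rangle=\kappa^2\mathcal Q(v)+o(\kappa^2)$, where $\mathcal Q$ is real analytic and not identically zero.
\item[\rm(iv)] For the scale type with $\al>1$ and $\omega$ small enough, $\langle B\rangle\sim c\kappa^2v$ as $\kappa,v\to0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $w(\xi)=-|\xi|^\al$ or $i\xi$ be the symbol of $\mathcal D$, and let $\Upsilon(y,\xi)=\E_ye^{i\xi(Y_1-y-v)}$. Iterating Duhamel's formula expands $\Upsilon$ in powers of $\kappa$. The coefficients are $\Upsilon_0=e^{-|\xi|^\al}$ and
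\[
\Upsilon_k=2^{-k}\sum e^{im_k\omega y}\prod_{l<k}w(\xi+m_l\omega)\int_{t_0+\dots+t_k=1}\exp\Big(\sum_{l\le k}t_l\big(iv\omega m_l-|\xi+m_l\omega|^\al\big)\Big)dt_0\cdots dt_{k-1}.
\]
The sum is over integer paths with $m_0=0$ and steps $\pm1$, and all $t_l\ge0$. We claim that
\begin{equation}\label{dyson}
\sup_y\int\Big|\Upsilon-\sum_{k\le2}\kappa^k\Upsilon_k\Big|\,(1+|\xi|^{-1})\,d\xi=o(\kappa^2).
\end{equation}

For the scale type, use half of each exponent $-t_l|\xi+m_l\omega|^\al$ to integrate out $t_0,\dots,t_{k-1}$. This gives
\begin{equation}\label{dyb}
|\Upsilon_k|+\frac{|\partial_v\Upsilon_k|}{k\omega}\le2^{k+1}(1\wedge|\xi|^\al)\exp\big(-\tfrac12(|\xi|-k\omega)_+^\al\big),\qquad k\ge1.
\end{equation}
In the same way, the remainder after $k$ iterations is at most $(2\kappa)^k$. So the series converges to $\Upsilon$, and \eqref{dyson} follows.

For the drift type, the remainder in \eqref{dyson} is $O(\kappa^3|\xi|(1+|\xi|)^2)$, and $\Upsilon_0,\Upsilon_1,\Upsilon_2$ decay rapidly in $\xi$. So does $\Upsilon$, uniformly in small $\kappa$. To see this, represent the noise as a Brownian motion run with an $(\al/2)$-stable subordinator $\mathsf S$. Condition on $\mathsf S$ and on the bridge $Z_t-(\mathsf S_t/\mathsf S_1)Z_1$. Then $Y_1$ is a smooth function of the Gaussian variable $Z_1$. Its first derivative is $1+O(\kappa)$, and its higher derivatives have deterministic bounds. Repeated integration by parts gives $|\Upsilon|\le C_N|\xi|^{-N}\,\E(1+\mathsf S_1^{-N/2})$ for every $N$, and these moments are finite. Splitting the integral at $|\xi|=\kappa^{-1/5}$ proves \eqref{dyson}.

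By \eqref{dyson}, the density of $Y_1-y-v$ converges uniformly to $\phi$. This gives Doeblin's condition, and also $\tilde B=B-2\phi(0)\kappa\cos\omega y+o(\kappa)$. Furthermore,
\[
B(y)=\frac1\pi\int\im\Upsilon(y,\xi)\,\frac{d\xi}\xi.
\]
By invariance, the coefficients $\mu_m=\langle e^{im\omega y}\rangle$ satisfy $\mu_0=1$ and
\begin{equation}\label{inv}
\mu_m=\frac\kappa2\,\frac{w(m\omega)}{|m\omega|^\al-ivm\omega}\,(\mu_{m-1}+\mu_{m+1}),\qquad m\ne0.
\end{equation}
In particular $\mu_m=O(\kappa)$ for each $m\ne0$. Put
\[
E_t(\xi)=e^{-(1-t)|\xi|^\al-t|\xi+\omega|^\al},\qquad I_t=\int\frac{|\xi|^\al}\xi E_t(\xi)\,d\xi.
\]

(i) The coefficient of $\kappa$ in $B$ is $-\pi^{-1}\sin(\omega y)\int_0^1I_t\,dt$. Comparing $\xi$ with $-\xi$ shows that $I_t<0$ for $t>0$.

(ii) The coefficient of $\kappa$ in $\tilde B$ is $\pi^{-1}\cos(\omega y)\int_0^1\!\int(E_t(\xi)-e^{-|\xi|^\al})\,d\xi\,dt$. The double integral is strictly negative by H\"older's inequality.

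(iii) The terms of order $\kappa^2$ in $\langle\Upsilon\rangle$ come from the paths with $m_2=0$ in $\Upsilon_2$, and from $\Upsilon_1$ paired with $\mu_{\pm1}$. They give
\[
\mathcal Q(v)=\frac1{2\pi}\im\int_0^1e^{iv\omega t}\Big(\mathsf A(t)+\frac{\mathsf B(t)}{\omega^\al-iv\omega}\Big)dt,
\]
where
\[
\mathsf A(t)=(1-t)\int\frac{w(\xi)w(\xi+\omega)}\xi E_t(\xi)\,d\xi,\qquad\mathsf B(t)=\int\frac{w(\xi)w(\omega)}\xi E_t(\xi)\,d\xi.
\]
Thus $\mathcal Q$ is real analytic. The functions $\mathsf A$ and $\mathsf B$ are real and $C^1$, so integration by parts yields $v\mathcal Q(v)\to\mathsf A(0)/(2\pi\omega)$ as $v\to\infty$. For the drift type, $\mathsf A(0)=-\omega\int e^{-|\xi|^\al}d\xi<0$. For the scale type,
\[
\mathsf A(0)=\int_0^\infty\xi^{\al-1}e^{-\xi^\al}\big(|\xi+\omega|^\al-|\xi-\omega|^\al\big)\,d\xi>0.
\]

(iv) Here the second fraction in \eqref{inv} and its $v$-derivative are bounded uniformly in $m$. So \eqref{inv} is a contraction in $\ell^\infty$, and it yields a convergent power series in $\kappa$ that can be differentiated in $v$ term by term. By \eqref{dyb}, the same is true of $\langle B\rangle$. At $v=0$ all the terms of $\langle\Upsilon\rangle$ are real, so $\langle B\rangle=0$. Hence
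\[
\langle B\rangle=\kappa^2\mathcal Q(v)+O(\kappa^3|v|),\qquad\mathcal Q(0)=0.
\]
Since $\mathsf B(t)=\omega^\al I_t$,
\[
2\pi\mathcal Q'(0)=\omega^{1-\al}\int_0^1I_t\,dt+\omega\int_0^1t(\mathsf A(t)+I_t)\,dt.
\]
As $\omega\to0$, the second term is $O(\omega)$. The first is asymptotic to $-\frac\al2\omega^{2-\al}\int|\xi|^{2\al-2}e^{-|\xi|^\al}d\xi$, and it dominates because $\al>1$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Put $\mathcal S_n=n^{-1/2}\sum_kg(x_k)\sgn\xi_k$. We shall find a model, a sequence $(n_j)$ and $p_0>0$ such that, for every $K$,
\begin{equation}\label{goal}
\liminf_j\P(|\mathcal S_{n_j}|>K)\ge p_0,\qquad\sup_{|u|\le K}|G_{n_j}(u)+u\mathcal S_{n_j}|=O_\P(1).
\end{equation}
This suffices. Comparing $G_{n_j}$ on $[-K,K]$ with its values at $\pm(K+1)$ gives $\liminf_j\P(|\hat u_{n_j}|>K)\ge p_0$ for every $K$.

If the regressor is linear in $\theta$, the second relation in \eqref{goal} follows from Knight's identity as soon as $\P_{k-1}(|\xi_k|\le v)\lesssim v+h$. By Lemma~\ref{local}(i), this holds when $\nu=0$.

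\paragraph{The case $\beta>\al/2$.}
Take $a=0$, $g=\sigma=1$ and $\nu(du)=u^{-1-\beta}\mathbf 1_{u>0}\,du$. The regressor is $x+h\theta$. The $\xi_k$ are independent copies of $Z'+h^{1/\beta-1/\al}Z''$, where $Z'$ has density $\phi$ and $Z''$ is an independent positive $\beta$-stable variable. Their densities are uniformly bounded, and
\[
\E\sgn\xi_k\ge S_1(1)\,\P(Z''>h^{1/\al-1/\beta})\gtrsim h^{1-\beta/\al}.
\]
So $\mathcal S_n$ has variance at most $1$ and mean $\gtrsim n^{\beta/\al-1/2}\to\infty$. This proves \eqref{goal}.

\paragraph{The remaining cases: construction.}
Take $\nu=0$. Since $\delta_*<1/2$, at least one applicable row of the following table has exponent $e<\al/2$. Fix such a row. In the table, $\eps_j=n_j^{-1/\al}$ and $y_j=\omega x/\eps_j$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
row & range & exponent $e$ & $\la_j(x)$ & $a^j(x)$ & $g_j(x)$\\
\midrule
1 & $\al\ge1$ & $\zeta+\eta$ & $\eps_j^\zeta\cos y_j$ & $0$ & $\eps_j^\eta\sin y_j$\\
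2 & $\al\ge1$ & $\be+\eta$ & $0$ & $\eps_j^\eta\cos y_j$ & $\eps_j^\eta\cos y_j$\\
3 & all $\al$ & $2\zeta+(\al-1)_+$ & $\eps_j^\zeta\cos y_j$ & $v_j\eps_j^{(1-\al)_+}$ & $1$\\
4 & $\al<1$ & $2\be$ & $0$ & $v_j\eps_j^{1-\al}+\eps_j^\eta\cos y_j$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
We take $\omega=\pi$, except in row 3 with $\al>1$, where $\omega$ is as in Lemma~\ref{per}(iv). By analyticity we can choose $v_j\in(0,2^{-j}]$ with $\mathcal Q(v_j)\ne0$.

Call the equation with coefficients $\la=1+\la_j$ and $a=a^j$ the \emph{$j$th periodic model}. Rescale its space variable by $\eps_j$ and its time by $1/n_j$. It becomes the process $Y$ of Lemma~\ref{per}, with $\kappa=\eps_j^\zeta$ in rows 1 and 3, and $\kappa=\eps_j^{\be}$ in rows 2 and 4. The velocity is $v=0$ in rows 1 and 2, and $v=v_j\eps_j^{(\al-1)_+}$ in rows 3 and 4.

At $h=1/n_j$, the median bias $b^j$ of the standard regressor in this model is $\tilde B(x/\eps_j)$ in row 2 and $B(x/\eps_j)$ otherwise. In row 4 this uses the fact that averaging over $[x-\eps_j,x+\eps_j]$ removes the cosine. Let $\mathfrak m_j$ be the stationary mean of $g_jb^j$. By Lemma~\ref{per}, $|\mathfrak m_j|$ is of exact order $\eps_j^e$. Therefore
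\begin{equation}\label{blow}
\sqrt{n_j}\,|\mathfrak m_j|\to\infty\quad\text{as $n_j\to\infty$ with $j$ fixed.}
\end{equation}

Take smooth $\varphi,\vartheta:\R\to[0,1]$ supported in $(1,2)$, with $\varphi=1$ on $[4/3,5/3]$ and $\vartheta=1$ near $\supp\varphi$. With $n_0=1$ and $\varphi_j(x)=2^{-j}n_{j-1}^{-1}\varphi(2^jx)$, define
\[
\sigma^\al(x)=1+\sum_{j\ge1}\vartheta(2^jx)\la_j(x),\qquad a(x)=\sum_{j\ge1}\vartheta(2^jx)a^j(x),\qquad g=\sum_{j\ge1}\varphi_jg_j.
\]
The increasing sequence $(n_j)$ will be chosen inductively, always with $\eps_j\le2^{-j}$ and $\eps_j^\zeta\le1/2$. In each series the summands have disjoint supports and uniformly bounded H\"older norms of the required order. So Assumption~\ref{A1} holds.

\paragraph{Occupation of the blocks and identifiability.}
Since $a(0)=0$ and $\sigma(0)=1$, \eqref{tv} shows that the law of $t^{-1/\al}X_t$ tends to $\phi$ in total variation as $t\to0$. Hence there is $p_0>0$, depending only on $\al$, such that for all large $j$
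\[
\P\big(2^jX_t\in[4/3,5/3]\big)\ge2p_0,\qquad t\in[2^{-j\al},2^{1-j\al}].
\]
With probability at least $p_0$, this event occurs at a fraction at least $p_0$ of the sampling times in that window. Thus, if $n_j\ge2^{1+j\al}$, then for large $j$
\begin{equation}\label{occ}
\P(\Pi_{n_j}\varphi_j\ge\mathfrak c_j)\ge p_0,\qquad\mathfrak c_j:=p_0\,2^{-1-j-j\al}\,n_{j-1}^{-1}.
\end{equation}
Since $X_t$ has a density, it also follows that, with probability at least $2p_0$, $g(X_{2^{-j\al}})\ne0$ for infinitely many $j$. By Blumenthal's law this probability is $1$. Right continuity gives $\int_0^1g(X_t)^2dt>0$ almost surely, which is Assumption~\ref{A4}.

\paragraph{The score.}
Let $n=n_j$ be large. We write $C_j$ for constants that depend on $j$ and $n_1,\dots,n_{j-1}$, but not on $n_j,n_{j+1},\dots$. We claim that
\begin{equation}\label{score}
\E\big|\mathcal S_n-\sqrt n\,\mathfrak m_j\,\Pi_n\varphi_j\big|\le C_j.
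\end{equation}
Replacing each $\sgn\xi_k$ by its conditional mean costs $O(1)$. On the blocks $i>j$ we have $|g|\le1/n$, so they contribute $O(1)$.

Let $i\le j$. Started in $\supp\varphi_i$, the process leaves $\{\vartheta(2^i\cdot)=1\}$ before time $h$ with probability at most $C_jh$. Until then it coincides with the $i$th periodic model, which has smooth coefficients. The regressors of the two models also coincide on $\supp\varphi_i$. For $i<j$, apply the first bound of Lemma~\ref{point} to the $i$th periodic model, with $s=\al/2$. The bias is at most $C_jh^{1/2}$, so these blocks contribute at most $C_j$.

For the block $j$, Doeblin's condition gives a uniformly bounded periodic function $\Psi$ with $g_jb^j-\mathfrak m_j=\Psi-P^j_h\Psi$. Here $P^j$ is the semigroup of the $j$th periodic model. On $\supp\varphi_j$ we have $P_h^j\Psi=P_h\Psi+O(C_jh)$. Therefore
\[
\sum_k\varphi_j(x_k)\big((g_jb^j)(x_k)-\mathfrak m_j\big)=\sum_k\varphi_j(x_k)\big(\Psi(x_k)-\Psi(x_{k+1})\big)+M+O(C_j),
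\]
where $M$ is a sum of $n$ bounded martingale differences. By It\^o's formula, $\E|\varphi_j(x_{k+1})-\varphi_j(x_k)|^2\le C_jh$. Summation by parts now shows that the right side has $L^1$ norm at most $C_j\sqrt n$. This proves \eqref{score}.

By \eqref{blow} we can choose $n_j$ so large that $\sqrt{n_j}\,|\mathfrak m_j|\,\mathfrak c_j\ge j(C_j+1)$. Then \eqref{occ} and \eqref{score} give $\P(|\mathcal S_{n_j}|\ge j)\ge p_0-1/j$ for large $j$. This is the first relation in \eqref{goal}.

It remains to check the second relation for $\al<1$, where the regressor is not linear in $\theta$. In rows 3 and 4 the function $g$ is Lipschitz. If $x\in\supp\varphi_i$ with $i\le j$, then $a_\eps(\theta;\cdot)$ is $C_j$-Lipschitz near $x$. For all other $x$ we have $|g(x)|\le h$. Since $\eps\le h$, formula \eqref{var} gives $\partial_\theta\ff_h=hg(x)+O(C_jh^2)$. Linearizing the regressor therefore changes $G_n(u)$ by at most $C_j|u|/\sqrt{n_j}$. This is at most $|u|$ once $n_j\ge C_j^2$. \qed

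\appendix

\section{Properties of the transition probabilities}\label{sA}

In this appendix only Assumption~\ref{A1} is used, and $0<s<\min\{s_*,\al-\beta\}$.

\subsection{Freezing along the flow}

By \cite[Theorems 3.1 and 3.2(I)]{Ku}, the martingale problem for \eqref{sde} is well posed. Its solution is a Feller process with a transition density $p_t$, and
\begin{equation}\label{tv}
\sup_x\int\big|p_t(x,y)-\phi_{\int_0^t\la(f_u(x))du}\big(y-f_t(x)\big)\big|\,dy\lesssim t^{s/\al},\qquad t\le1,
\end{equation}
for any solution $f_t(x)$ of the ODE. The statement in \cite{Ku} uses the flow of a time-dependent mollified drift. That drift is within $O(t^{(1+s)/\al-1})$ of $a$ and has an integrable Lipschitz constant. Its flow is thus within $O(t^{(1+s)/\al})$ of $f_t(x)$, and \eqref{stable} gives the form \eqref{tv}.

Let $z_u$, $0\le u\le t\le1$, be any solution of $\dot z=a(z)$. Put $\Lambda(u)=\int_u^t\la(z_w)\,dw$ and $\varphi^u=\varphi*\phi_{\Lambda(u)}$, where $\varphi$ is either $\sgn$ or a continuous function with $|\varphi|\le1$. It\^o's formula for $\varphi^u(X_u-z_u)$, together with \eqref{nu} for $\ell=(t-u)^{1/\al}$, gives
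\begin{equation}\label{ito}
\begin{split}
\E_x\varphi(X_t-z_t)&=\varphi^0(x-z_0)+\int_0^t\E_x\Phi_u(X_u-z_u)\,du+O(t^{1-\beta/\al}),\\
\Phi_u(y)&=\Delta_ya(z_u)\,(\varphi^u)'(y)+\Delta_y\la(z_u)\,\cA\varphi^u(y).
\end{split}
\end{equation}
One applies the formula up to a time $t'<t$ and lets $t'\uparrow t$. In our applications $\|\Phi_u\|_\infty$ is integrable, and $X_t$ has no atoms, so the limit is justified.

\subsection{Probabilities of short intervals}

The next lemma replaces the uniform density bound used in \cite{KM}. Its additive error is $o(n^{-1/2})$ under Assumption~\ref{A3}, which is why no regularity of $\nu$ is needed. Recall that $c_h(x)=\eps\,\phi_{\int_0^h\la(\ff_u(x))du}(0)$.

\begin{lem}\label{local}
The following hold uniformly in $x$ and in the interval $I$.
\begin{itemize}
\item[\rm(i)] $\P_x(X_h\in I)\lesssim|I|/\eps+\eps^{\al-\beta}$.
\item[\rm(ii)] If $I\subset[\ff_h(x)-\eps w,\ff_h(x)+\eps w]$ with $w\le1$, then
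\[
\big|\P_x(X_h\in I)-c_h(x)|I|/\eps\big|\lesssim(\eps^s+w)|I|/\eps+\eps^{\al-\beta}\log(1/\eps).
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $K$ be the least constant such that
\[
\P_x(|X_t-z|\le v)\le K\big(vt^{-1/\al}+\eps^{\al-\beta}\big)\quad\text{for all }x,z\in\R,\ v>0,\ 0<t\le h.
\]
It is finite, since $K\le\eps^{\beta-\al}$. Call $\varphi$ a \emph{bump of width $v$} if it is $C^2$, takes values in $[0,1]$, is supported in $[-v,v]$, and satisfies $|\varphi^{(i)}|\lesssim v^{-i}$ for $i=1,2$.

Apply \eqref{ito} to a bump of width $v\le2t^{1/\al}$, along a solution of the ODE run backwards from $z_t=z$. Put $\ell=v+(t-u)^{1/\al}$. Then
\[
|(\varphi^u)'(y)|\lesssim v\ell^\al(\ell+|y|)^{-2-\al},\qquad|\cA\varphi^u(y)|\lesssim v(\ell+|y|)^{-1-\al}.
\]
To see this, put the derivative on $\varphi$ when $(t-u)^{1/\al}<v$ and $|y|\le2v$, and use \eqref{stable} otherwise. Consequently $|\Phi_u(y)|\lesssim v(\ell+|y|)^{s-1-\al}$.

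For $u\le t/2$ this is $O(vt^{-1/\al}t^{s/\al-1})$. For $u>t/2$, sum over the regions $\ell+|y|\asymp2^j\ell$ and use the definition of $K$. Since $s<\al$ and $v\le\ell$,
\[
\E_x|\Phi_u(X_u-z_u)|\lesssim Kv\big(\ell^{s-\al}t^{-1/\al}+\ell^{s-1-\al}\eps^{\al-\beta}\big)\lesssim K(t-u)^{s/\al-1}\big(vt^{-1/\al}+\eps^{\al-\beta}\big).
\]
Hence
\begin{equation}\label{bump}
\big|\E_x\varphi(X_t-z)-\varphi^0(x-z_0)\big|\lesssim(1+K)\eps^s\big(vt^{-1/\al}+\eps^{\al-\beta}\big)+\eps^{\al-\beta}.
\end{equation}
Take $\varphi=1$ on $[-v/2,v/2]$ and note that $\varphi^0\lesssim vt^{-1/\al}$. Intervals of radius above $t^{1/\al}$ need only the constant $1$ in the definition of $K$. We conclude that $K\le C+C(1+K)\eps^s$. So $K$ is bounded for small $h$, which proves (i).

For (ii), use a partition of unity that is dyadic towards the endpoints of $I$. It writes $\mathbf 1_I$ as a sum of $O(\log(1/\eps))$ translated bumps supported in $I$, with total width $O(|I|)$, plus a remainder. The remainder is bounded by $1$ and supported in two intervals of length $O(\eps^{1+\al})$. By (i), it contributes $O(\eps^{\al-\beta})$.

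For a bump centred at $z\in I$, take $t=h$. Gronwall's lemma run backwards gives $\sup_u|z_u-\ff_u(x)|\lesssim\eps(w+\eps^{\be})$. By \eqref{stable},
\[
\varphi^0(x-z_0)=\frac{c_h(x)}\eps\big(1+O(\eps^s+w)\big)\int\varphi.
\]
Summing \eqref{bump} over the bumps proves (ii).
\end{proof}

\subsection{The driftless stable equation}\label{sA3}

Let $\al>1$. By \cite[Theorem 1.1]{CZ}, the operator $\la\cA$ has a jointly continuous conservative heat kernel $p_t^0$. For $t\le1$ it satisfies
\begin{equation}\label{cz}
p_t^0(x,y)+t^{1/\al}|\partial_xp_t^0(x,y)|+t|\partial_tp_t^0(x,y)|\lesssim\phi_t(x-y).
\end{equation}
The corresponding process is a time change of the symmetric stable process, with speed measure $\la^{-1}dx$. Hence $p_t^0(x,y)/\la(x)$ is symmetric in $(x,y)$; see \cite[Section 6.2]{FOT}. By \cite[Theorem 3.2(II)]{Ku}, applied with $a=0$ and $\nu=0$,
\begin{equation}\label{sup}
|p_t^0(x,y)-\phi_{\la(x)t}(y-x)|\lesssim t^{(s-1)/\al}.
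\end{equation}

\begin{lem}
The function $U_\tau(y,z)=P_\tau^0[\sgn(\cdot-z)](y)$ satisfies, for $\tau\le1$,
\begin{gather}
|U_\tau(y,z)-S_{\la(z)\tau}(y-z)|\lesssim\tau(\tau^{1/\al}+|y-z|)^{s-\al},\label{U1}\\
|\partial_yU_\tau-2\phi_{\la(z)\tau}(y-z)|+|\partial_zU_\tau+2\phi_{\la(z)\tau}(y-z)|\lesssim\tau^{(s-1)/\al},\label{U2}\\
|\partial_yU_\tau|\lesssim\tau^{1-1/\al}(\tau^{1/\al}+|y-z|)^{-\al}.\label{U3}
\end{gather}
\end{lem}

\begin{proof}
By Duhamel's formula, the difference in \eqref{U1} equals $\int_0^\tau P^0_{\tau-t}R_t(y)\,dt$, where
\[
R_t(x)=(\la(x)-\la(z))\,\cA S_{\la(z)t}(x-z),\qquad|R_t(x)|\lesssim(t^{1/\al}+|x-z|)^{s-\al}.
\]
Thus the difference is $O(\tau^{s/\al})$. If $|y-z|\ge\tau^{1/\al}$, split according to whether $|x-y|\le|y-z|/2$. By \eqref{cz},
\[
P^0_{\tau-t}|R_t|(y)\lesssim|y-z|^{s-\al}+t^{s/\al-1}\tau|y-z|^{-\al},
\]
and \eqref{U1} follows. Again by \eqref{cz}, the $y$-derivative of the difference is at most a constant times $\int_0^\tau(\tau-t)^{-1/\al}t^{s/\al-1}dt$. This gives the first half of \eqref{U2}. The second half follows from $\partial_zU_\tau=-2p^0_\tau$, \eqref{sup} and \eqref{stable}. Finally,
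\[
\partial_yU_\tau(y,z)=2\int_z^\infty\partial_yp^0_\tau(y,x)\,dx=-2\int_{-\infty}^z\partial_yp^0_\tau(y,x)\,dx.
\]
Applying \eqref{cz} on the half-line that does not contain $y$ gives \eqref{U3}.
\end{proof}

In Section~\ref{s4} we apply Dynkin's formula for $X$ to $U_\tau$ and $w_\tau$, which need not be $C^2$. This is justified as follows. For $\tau$ bounded away from zero, these functions are bounded and Lipschitz in all variables, and $a$ times the space derivative is bounded. Moreover, $\cA$ acts on them as $\la^{-1}\partial_\tau$, with a bounded result. The operator $\cA$ commutes with mollification in space. So all terms in Dynkin's formula for the mollified functions converge boundedly almost everywhere, which is enough because $X_t$ has a density.

\section{Limit theorem for the martingale score}\label{sB}

\begin{lem}\label{clt}
We have $\Xi_n\Rightarrow MN(0,\Gamma_0)$ stably in the setting of Theorem~\ref{t1}, and $\Xi_n\Rightarrow N(0,\Gamma_0)$ in the setting of Theorem~\ref{t3}.
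\end{lem}

\begin{proof}
We follow \cite[Appendix B]{KM}. Let $d_k$ be the summands of $\Xi_n$. Their conditional covariances add up to
\[
\Pi_n\big(V^2\dot a^{\otimes2}(1-(b_h^F)^2)\big).
\]
By Lemma~\ref{point}, $b_h^F\to0$ locally uniformly. By \eqref{ui}, the sum therefore tends to $\Gamma_0$ in probability, and the conditional Lindeberg condition holds. In the ergodic case the martingale central limit theorem completes the proof.

On a finite horizon, the partial sums of the conditional covariances converge to $T^{-1}\int_0^t\dot a(X_u)^{\otimes2}du$. By localization we may assume $|d_k|\lesssim n^{-1/2}$. By \cite[Theorem 3.2]{Jac}, with zero reference martingale, stable convergence then follows if
\[
\sum_k\big|\E_{k-1}[d_k(N_{t_k}-N_{t_{k-1}})]\big|\to0
\]
in probability for every bounded martingale $N$.

The martingale problem is well posed and $X$ has no continuous martingale part. By the representation theorem \cite[Theorem III.4.29]{JS}, $N$ is purely discontinuous. So for each $\iota>0$ we can write $N-N_0=N'+N''$ on $[0,T+1]$, where $N'$ is a martingale of integrable variation and $\|N''_{T+1}\|_{L^2}\le\iota$. In $L^1$, the contribution of $N'$ is $O(n^{-1/2})$. By the Cauchy--Schwarz inequality, that of $N''$ is at most $C\iota$. Since $\iota$ is arbitrary, the proof is complete.
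\end{proof}

\end{document}
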